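\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem*{thm*}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem*{op}{Open Problem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\title{Two Thresholds for Learning Random\\ Principles and Parameters Grammars}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Andreas asked whether random principled parametric context-free grammars (PPCFGs) can be learned from positive presentations if factoring is hard. We answer this for uniformly random grammars in Chomsky normal form with $N$ categories, one word per category, no immediate recursion, and $N^\beta$ binary parameters set at random. As in Andreas's reductions, the learner must output a parameter setting that generates the sentences presented. For $1<\beta<3/2$ and for $5/2<\beta<3$, a polynomial-time learner does this, and identifies the language in the limit, with probability $1-o(1)$. For $3/2<\beta<5/2$, if factoring is hard, an efficient teacher can choose sentences of bounded length on which every polynomial-time learner has negligible success probability. In this range, inverse-polynomial success against all teachers implies $\mathsf{NP}=\mathsf{RP}$.
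\end{abstract}

\section{Introduction}

In the Principles and Parameters account of language acquisition, a child knows a finite family of grammars in advance and has only to choose among them. Andreas \cite{andreas} modelled such families as PPCFGs and showed that making this choice from positive examples is $\mathsf{NP}$-hard. He also reduced factoring to the context-sensitive version of the problem. He asked whether, if factoring is hard, \emph{random} PPCFGs can be learned from positive presentations in polynomial time with non-negligible probability.

His hard grammars are built for the purpose, so they leave open whether hardness is typical. We determine how far it extends in a uniform random model with $N$ categories and $N^\beta$ parameters. For learners that must output a setting consistent with the data, the answer changes twice.
\begin{center}
\begin{tabular}{lll}
$1<\beta<3/2$ & learnable with probability $1-o(1)$ & Theorem~\ref{sparse}\\
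$3/2<\beta<5/2$ & hard, if $\mathsf{NP}\ne\mathsf{RP}$ or factoring is hard & Theorems~\ref{np}, \ref{crypto}\\
$5/2<\beta<3$ & learnable with probability $1-o(1)$ & Theorem~\ref{dense}
\end{tabular}
\end{center}
In the middle range the teacher chooses only the sentences. It has no control over the grammar or the target setting. The lower threshold corresponds to the density-$1/2$ transition in the theory of random groups. We do not treat the two endpoints.

We first review earlier work and define the model, and then give the two learning algorithms. The rest of the paper finds arbitrary 3SAT instances inside a random grammar and derives the hardness results.

\section{Background}

\subsection{Definitions}

A PPCFG $\Gamma$ with binary parameters is a context-free grammar with some fixed productions and $n$ \emph{production groups}, each an ordered pair of productions \cite{andreas}. A \emph{setting} $p\in\{0,1\}^n$ selects one production from each group, giving an ordinary grammar $\Gamma_p$. The learner knows $\Gamma$ but not $p$. A \emph{positive presentation} is an enumeration of $L(\Gamma_p)$, with repetitions allowed \cite{gold}.

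\begin{defn}
A setting $q$ {\bf fits} a set of sentences if $L(\Gamma_q)$ contains them all. An algorithm {\bf learns} $(\Gamma,p)$ if, on every positive presentation, it outputs after each sentence a setting that fits the data so far, and its outputs converge to some $q$ with $L(\Gamma_q)=L(\Gamma_p)$. It is {\bf efficient} if each output takes time polynomial in the size of $\Gamma$ and the data.
\end{defn}

Fitting is the task used in Andreas's two reductions. Some such requirement is needed, since a learner in the limit can otherwise postpone its computations \cite{pitt}. Our lower bounds apply to fitting alone.

\subsection{Hardness of language learning}

Kearns and Valiant \cite{kv} proved cryptographic hardness of learning for specially constructed automata. The closest result we know for random targets is due to Angluin, Eisenstat, Kontorovich and Reyzin \cite{aekr}. They embed parity functions in random automata by choosing the examples adversarially, and obtain lower bounds for statistical query algorithms. We borrow their idea of locating a hard problem inside a random structure. Our bounds apply to all polynomial-time algorithms but, unlike theirs, require the output to be a parameter setting.

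\subsection{Random grammars and random groups}

DeGiuli \cite{degiuli} found a transition in the statistics of random weighted grammars and discussed it in relation to Principles and Parameters. Parley, Cagnetta and Wyart \cite{pcw} study the sample complexity of learning synthetic grammars of uniform depth. The thresholds here instead concern the computational cost of fitting.

We need one result about groups. The \emph{presentation complex} of a group presentation has one vertex, a loop for each generator and a disc for each relator. It is \emph{aspherical} if its universal cover is contractible. The following is due essentially to Gromov and Ollivier (see \cite{ollivier}), and we quote it from \cite[Lemma 8]{als}.

\begin{thm*}[Asphericity]
Fix $\delta<1/2$. On $N$ generators, take each cyclically reduced word of length three as a relator, independently with probability $N^{3(\delta-1)+o(1)}$. With probability $1-o(1)$ the presentation complex is aspherical.
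\end{thm*}

\section{Random Principled Parametric Grammars}

\subsection{Motivation}

The question in \cite{andreas} does not specify a distribution. If the distribution may be tailored to factoring, it suffices to apply Andreas's 3SAT reduction to a multiplication circuit. We therefore draw the productions uniformly, so that no computation is planted in the grammar.

\subsection{Construction}

Let $V$ be a set of $N$ nonterminals, called \emph{categories}, and let $S\notin V$ be the start symbol. Each $A\in V$ has its own terminal $a_A$ and the fixed production $A\to a_A$. We identify $a_A$ with $A$, so sentences are strings over $V$. A \emph{derivation} is a binary parse tree, with the fixed productions omitted.

A production $A\to BC$ is \emph{admissible} if $A\in V\cup\{S\}$ and $B,C\in V\setminus\{A\}$. There are $M=(1+o(1))N^3$ admissible productions.

\begin{defn}
The {\bf random PPCFG with exponent $\beta$} has $n=\lfloor N^\beta\rfloor$ groups, whose $2n$ productions are independent, uniformly random admissible productions. The target setting $p$ is uniform and independent of $\Gamma$.
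\end{defn}

Each group has a first and a second \emph{position}, each holding a production. A \emph{derivation in $\Gamma$} may use any of the $2n$ positions, and records which position it uses at each node.

Throughout, $\beta$ is fixed and $N\to\infty$. A quantity is \emph{negligible} if it is $O(N^{-c})$ for every $c$.

\section{Learnability results for sparse and dense PPCFGs}

\subsection{Sparse grammars}

A sparse random grammar can be ambiguous, since a category may be indirectly recursive on both the left and the right. However, this ambiguity never affects the parameters.

\begin{prop}\label{unique}
Let $\beta<3/2$. With probability $1-o(1)$, any two derivations in $\Gamma$ of the same sentence use the same positions.
\end{prop}

\begin{proof}
Two positions hold the same production with probability $O(n^2/M)=o(1)$, so it suffices to consider productions.

Associate to $A\to BC$ the cyclically reduced word $BCA^{-1}$. Choose $\delta$ with $\beta/3<\delta<1/2$, and take a random presentation on $V\cup\{S\}$ as in the asphericity theorem. With probability $1-o(1)$, at least $2n$ of its relators correspond to admissible productions. Given their number, these form a uniformly random set, and the same is true of the productions of $\Gamma$. We can therefore couple the two so that, with probability $1-o(1)$, every production of $\Gamma$ is a relator of an aspherical presentation.

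Let $G$ be the group presented. The universal cover of the presentation complex is contractible and two-dimensional, so its boundary map is injective on integral $2$-chains. Write $[x,A]$ for the edge from $x\in G$ to $xA$. For each production $\pi=(A\to BC)$ and each $x\in G$ there is a $2$-cell $c(x,\pi)$ with boundary
\[ [x,B]+[xB,C]-[x,A]. \]

Take a derivation of $B_1\cdots B_j$. For each node that applies a production $\pi$ to a span beginning at $B_i$, take the cell $c(B_1\cdots B_{i-1},\pi)$, and add these cells. The symbol at a node equals the product of its span in $G$. Hence the boundary of the sum telescopes to
\[ \sum_{i=1}^j[B_1\cdots B_{i-1},B_i]-[1,S]. \]
This depends only on the sentence, so the sum of cells does too. The total coefficient of the cells $c(\cdot,\pi)$ is the number of uses of $\pi$.
\end{proof}

In Fodor's terms \cite{fodor}, every sentence is an unambiguous trigger. We can therefore use her method of setting parameters by parsing.

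\begin{thm}\label{sparse}
For $1<\beta<3/2$, there is an efficient algorithm that, with probability $1-o(1)$, learns the random pair $(\Gamma,p)$ with at most $n$ changes of hypothesis.
\end{thm}

\begin{proof}
Start with any setting. For each sentence, find a derivation in $\Gamma$ and select the positions it uses. By Proposition~\ref{unique}, $p$ also selects them. So the hypothesis always fits, and each parameter changes at most once.

Draw an arc from $A$ to $B$ for each production $A\to BC$ selected by $p$. There are $n\gg N\log N$ independent random arcs, so with probability $1-o(1)$ every category is reachable from $S$. Every category has a terminal, so every selected production is then used in some sentence. The hypotheses therefore converge to $p$.
\end{proof}

\subsection{Dense grammars}

Call a group \emph{inner}, \emph{mixed} or \emph{top} according as zero, one or two of its productions have left side $S$. The \emph{base} is the set of $S$-productions that $p$ selects in mixed groups.

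\begin{prop}\label{saturate}
Let $5/2<\beta<3$. With probability $1-o(1)$, the base together with the first productions of the inner groups generates every string of length at least three, and so does $\Gamma_p$.
\end{prop}

\begin{proof}
Fix $B,C,D\in V$. Scan the first half of the groups for categories $X$ such that $X\to BC$ is the first production of an inner group. Until $N/2$ have been found, each group supplies a new one with probability $\Omega(N^{-2})$. By Chernoff's bound we find $\Omega(N^{\beta-2})$, except with negligible probability.

Each remaining group then contributes a base production $S\to XD$, for one of these $X$, with probability $\Omega(N^{\beta-5})$. The probability that none does so is $\exp(-\Omega(N^{2\beta-5}))$. A union bound covers all triples $BCD$.

In particular, every pair of categories is derived from a category, so longer strings reduce to strings of length three. For $\Gamma_p$, repeat the argument with the selected production of each inner group.
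\end{proof}

\begin{thm}\label{dense}
For $5/2<\beta<3$, there is an efficient algorithm that, with probability $1-o(1)$, learns the random pair $(\Gamma,p)$ with $O(N^2)$ changes of hypothesis.
\end{thm}

\begin{proof}
Let $T$ be the set of two-word sentences seen so far, and call $S\to BC$ \emph{attested} if $BC\in T$. Compute a setting $q_T$ deterministically as follows.
\begin{itemize}
\item Inner groups take their first production.
\item A mixed group takes its $S$-production exactly when it is attested.
\item Attested productions that occur in no mixed group are assigned to distinct top groups containing them. Such a matching exists because $p$ provides one.
\item Every other top group takes an attested production if it has one.
\end{itemize}
Let $q_T^+$ be the same, except that every mixed group takes its $S$-production. Output $q_T$ if it fits the data, and $q_T^+$ otherwise.

Assume the conclusion of Proposition~\ref{saturate}. The setting $q_T^+$ generates $T$ and contains the base, so it fits. Eventually $T$ contains every two-word sentence of the target. Then $q_T$ contains the base and selects only attested $S$-productions. Its language, like that of $p$, consists of $T$ and all strings of length at least three.

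The set $T$ changes at most $N^2$ times, and for each $T$ the hypothesis switches at most once.
\end{proof}

\section{Encoding clauses in a random PPCFG}

From now on $3/2<\beta<5/2$. Put $\sigma=3-\beta$ and $\tau=\beta-3/2$. We design a finite collection of productions and sentences that expresses a clause. We then show that a random grammar contains many copies of it with no unintended derivations.

\subsection{Wires and forks}

A \emph{pattern} is a finite set of productions over $S$ and some formal symbols, together with a sentence. For a set $F$ of its productions, let
\[ f(F)=(\text{number of symbols other than $S$ in $F$})-\sigma|F|. \]
The expected number of occurrences of $F$ in $\Gamma$ is of order $N^{f(F)}$. A single production on three distinct symbols other than $S$ has $f=\beta$.

Choose constants $k$ and $L$ as follows:
\[
\begin{array}{ll}
k>3/\tau,\quad L=2k & \text{if }\beta\le2,\\
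k=2,\quad L=4 & \text{if }2<\beta\le7/3,\\
k=2,\quad L=3 & \text{if }\beta>7/3.
\end{array}
\]
The \emph{wire} has sentence $x_1\cdots x_L$ and productions
\[ \ell_i:\ P_i\to P_{i-1}x_i\quad(2\le i\le L),\qquad
   r_i:\ Q_i\to x_iQ_{i+1}\quad(1\le i<L), \]
where $P_1=x_1$, $Q_L=x_L$ and $P_L=Q_1=S$. The sentence has exactly two derivations. The left-branching one uses $\ell_k$, called the \emph{entry}. The right-branching one uses $r_k$, called the \emph{exit}.

\begin{prop}\label{wire}
Let $F$ be a nonempty set of productions of the wire.
\begin{enumerate}
\item[(a)] $f(F)>0$.
\item[(b)] If $|F|\ge2$ and $F$ contains the entry or the exit, then $f(F)>\beta$.
\item[(c)] If $\beta\le2$ and $F$ contains $\ell_k$ and $\ell_{k+1}$, then $f(F)>2$.
\end{enumerate}
\end{prop}

\begin{proof}
Every symbol occurs in exactly two productions. Regard productions as vertices and symbols as edges. The result is a simple cubic graph. It consists of a ladder with rungs $\ell_ir_i$ for $2\le i<L$, the vertex $r_1$ joined to both ends of the first rung, the vertex $\ell_L$ joined to both ends of the last rung, and the edge $S$ joining $r_1$ to $\ell_L$. Call the subscript of a vertex its \emph{level}. If $\partial F$ is the number of edges leaving $F$, then
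\begin{equation}\label{cut}
f(F)=\tau|F|+\tfrac12\partial F-\mathbf 1[F\text{ mentions }S].
\end{equation}

Every nonempty proper $F$ has $\partial F\ge3$. Indeed, the ends of a rung are joined by three edge-disjoint paths, which settles the case where $F$ splits a rung. Otherwise $F$ is a union of levels. It then cuts the cycle of levels in at least two places, and only the place at $S$ consists of a single edge. Hence $f(F)>0$ for proper $F$. The whole wire has $f=(2L-2)\tau-1$, which exceeds $\beta$ in each of the three ranges. This proves (a).

Suppose $\beta>2$, so that $\tau>1/2$. If $|F|=2$, then $\partial F\ge4$ and $f(F)\ge2\tau+1>\beta$. If $F$ is proper and $|F|\ge3$, then $f(F)\ge3\tau+1/2>\beta$. This proves (b) in this case.

Suppose $\beta\le2$. Let $C$ be a connected set of at least two vertices, one of them at level $k$. If $C$ contains $r_1$ or $\ell_L$, then $|C|\ge k$ and $f(C)\ge\tau k-1>2$. Otherwise $C$ lies in the ladder. Then $\partial C\ge4$, because either $C$ is a single rung, or its lowest and highest levels each contribute two outgoing edges. Again $f(C)>2$. Since $f$ is additive over connected components, (b) and (c) now follow from (a).
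\end{proof}

The \emph{fork} is a pattern with three \emph{marked} productions. Its sentence has exactly three derivations, each using a different marked production and no other marked one.
\begin{itemize}
\item For $\beta>2$, the sentence is $x_1x_2x_3$. The productions are $S\to X_ix_3$ and $X_i\to x_1x_2$ for $i=1,2,3$, and the latter three are marked.
\item For $\beta\le2$, take a wire and add $P_{k+1}\to P_{k-1}Y$ and $Y\to x_kx_{k+1}$. Mark $\ell_k$, $r_k$ and $Y\to x_kx_{k+1}$.
\end{itemize}

\begin{prop}\label{fork}
Every nonempty set $F$ of productions of the fork has $f(F)>0$.
\end{prop}

\begin{proof}
Let $\beta>2$, and suppose $F$ has $i$ marked and $j$ unmarked productions. Apart from $S$, it mentions at least
$\max(i,j)+2\cdot\mathbf 1[i>0]+\mathbf 1[j>0]\ge i+j$ symbols. Since $\sigma<1$, we have $f(F)>0$.

Let $\beta\le2$, and let $K$ consist of $\ell_k$, $\ell_{k+1}$ and the two added productions. If $F$ misses $K$, use Proposition~\ref{wire}(a). Otherwise, note that the six symbols of $K$ form the edges of a complete graph on its four productions. As in \eqref{cut}, $f(K)=4\tau$, and every nonempty proper subset of $K$ has $f\ge\tau+3/2\ge4\tau$. The function $f$ is submodular, so
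\[ f(F)\ge f(F\cup K)+f(F\cap K)-f(K)\ge f(F\cup K). \]
The set $F\cup K$ arises from a set covered by Proposition~\ref{wire}(c) by adding one symbol and two productions. Thus $f(F\cup K)>2+1-2\sigma>0$.
\end{proof}

\subsection{The clause gadget}

Let $\kappa>0$ be the minimum of $f(F)-\beta$ over subsets of the wire containing both entry and exit. Fix an integer $d>\beta/\kappa$.

The \emph{gadget} consists of a fork and three \emph{chains} of $d$ wires each. These patterns share no symbol except $S$. In each chain:
\begin{itemize}
\item the first \emph{link} is the ordered pair consisting of a marked production of the fork (a different one for each chain) and the entry of the first wire;
\item for $2\le i\le d$, the $i$th link is the ordered pair consisting of the exit of wire $i-1$ and the entry of wire $i$;
\item the exit of the last wire is a \emph{root}.
\end{itemize}
Links will be realized as production groups, and the three roots as the literals of a clause.

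A \emph{slot} is either a link, or a single production that is neither a root nor part of a link. Let $g$ be the number of slots. For a set $F$ of slots, let $e(F)$ count its productions. Let $v(F)$ count its symbols other than $S$ and the nine symbols of the roots.

\begin{prop}\label{balanced}
For every nonempty set $F$ of slots,
\[ h(F):=\beta|F|+v(F)-3e(F)>0. \]
\end{prop}

\begin{proof}
For each pattern $W$ in the gadget, let $F_W$ consist of its productions lying in slots of $F$, together with its root if it has one. If $F$ contains $j$ links, then $e(F)=|F|+j$, and so
\[ h(F)=\sum_W f(F_W)-\beta(j+3). \]
The contribution of a chain is the sum of $f(F_W)$ over its wires, minus a charge of $\beta$ for its root and for each of its links in $F$.

If all $d$ links of the chain are in $F$, its contribution is at least $d(\beta+\kappa)-(d+1)\beta>0$. Otherwise consider its first missing link. Charge each earlier link to the wire whose entry it contains. Charge each later link in $F$ to the wire whose exit it contains, and the root to the last wire. No wire is charged twice, so the contribution is nonnegative by Proposition~\ref{wire}.

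If $F$ contains a production of the fork, Proposition~\ref{fork} now gives $h(F)>0$. If not, all three first links are missing, so only exits are charged. Any slot of $F$ contains a production of some wire $W$ other than its exit. By Proposition~\ref{wire}, $f(F_W)$ strictly exceeds the charge to $W$.
\end{proof}

Let $h_0>0$ be the minimum of $h(F)$ over nonempty $F$.

\begin{defn}
Fix three positions of $\Gamma$ in distinct groups. A {\bf copy} of the gadget rooted at these positions assigns distinct further groups to the slots so that, under some injective labelling of the formal symbols by categories:
\begin{enumerate}
\item the three positions hold the roots;
\item the group assigned to a link holds that link, in order;
\item the group assigned to any other slot holds its production in the first position.
\end{enumerate}
The positions named in these conditions are the positions of the copy. The copy is {\bf clean} if every derivation in $\Gamma$ of its $3d+1$ labelled sentences uses only its positions.
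\end{defn}

\begin{prop}\label{logic}
A setting that fits the sentences of a clean copy selects one of its roots. Conversely, for each root there is a setting of the $g$ slots which, together with that root, generates all the sentences of any copy.
\end{prop}

\begin{proof}
To generate the fork's sentence, a setting must select a marked production. It then omits the entry of the first wire in the corresponding chain, so it must select that wire's exit. Continuing along the chain, it selects the root.

For the converse, take first positions in the links of the given root's chain and second positions in the other links. Take first positions in all remaining slots.
\end{proof}

\subsection{Finding clean copies}

Let $\varepsilon>0$ be a small constant, to be fixed in Proposition~\ref{embed}, and put
\[ m=\lfloor N^\varepsilon\rfloor,\qquad u=\lceil\log^4N\rceil,\qquad b=\lfloor N^{\beta-4\varepsilon}\rfloor. \]
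Before drawing $\Gamma$, reserve disjoint sets of groups as follows.
\begin{itemize}
\item There are $u$ \emph{trials}, each with $m$ \emph{variable groups}. A \emph{clause} of a trial is a triple of positions from distinct variable groups, listed in order of group.
\item Each clause has $u$ \emph{bundles}, and each bundle has $u$ \emph{blocks}.
\item Each block has $b$ groups for each of the $g$ slots.
\end{itemize}
This uses $N^{\beta-\varepsilon+o(1)}\le n$ groups. A copy \emph{in a block} is rooted at the block's clause and takes each slot's group from the $b$ groups reserved for that slot. We want a trial in which every bundle contains a clean copy.

Let $v$ and $e$ be the values of $v(F)$ and $e(F)$ when $F$ contains all slots. Suppose the three positions of a clause hold productions on nine distinct categories. Given these productions, the number of copies in each of its blocks has expectation
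\[ \mu=b^g\,(N-9)(N-10)\cdots(N-8-v)\,M^{-e}. \]
Call a bundle \emph{thin} if one of its blocks has fewer than $(1-1/u)\mu$ copies. Call it \emph{barren} if it is not thin but contains no clean copy. We bound the first event by the usual second moment calculation for rooted subgraphs (compare \cite{spencer}).

\begin{prop}\label{thin}
A given bundle is thin with probability $O(1/N+u^3N^{4\varepsilon g-h_0})$.
\end{prop}

\begin{proof}
The clause fails to have nine distinct categories with probability $O(1/N)$. Otherwise condition on its productions, and let $X$ count the copies in one block.

Two assignments of groups to slots that agree nowhere are copies independently. At most $b^{2g-|F|}$ pairs of assignments agree exactly on a nonempty set $F$ of slots. Both members of such a pair are copies with probability $O(N^{2v-v(F)}M^{-2e+e(F)})$. Hence
\[ \frac{\operatorname{Var}X}{\mu^2}
 =O\Big(\sum_{F\ne\emptyset}b^{-|F|}N^{3e(F)-v(F)}\Big)=O(N^{4\varepsilon g-h_0}). \]
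Apply Chebyshev's inequality to each of the $u$ blocks.
\end{proof}

To obtain a negligible failure probability, we treat several barren bundles at once. Define $\gamma\in(0,1]$ by
\[ \gamma=\begin{cases}1&\beta\le2,\\ 7-3\beta&2<\beta<7/3,\\ 5-2\beta&7/3\le\beta<5/2.\end{cases} \]

\begin{prop}\label{barren}
For every fixed $t$, any $t$ given bundles from distinct trials are all barren with probability at most $N^{-\gamma t/(6L)+o(1)}$.
\end{prop}

\begin{proof}
\emph{Step 1: conditioning on copies.}
Count the ways to choose an unclean copy in each of the $tu$ blocks. If all the bundles are barren, this count is at least $((1-1/u)\mu)^{tu}\ge4^{-t}\mu^{tu}$.

Now fix one assignment of groups to slots in each block. Let $\theta$ be the probability that all are unclean, given that all are copies. By symmetry the expected count is at most $\mu^{tu}\theta$. By Markov's inequality, it suffices to prove the stated bound for $\theta$.

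Under this conditioning, call the positions of the $tu$ copies \emph{planted} and all others \emph{free}. Free positions hold independent uniform productions. Independently of them, each bundle receives nine random distinct root labels, and each copy extends these to a random injective labelling.

\emph{Step 2: separating the labels.}
Draw these $O(u)$ labels one at a time. Each repeats an earlier one with conditional probability $O(u/N)$. So the probability of at least $t/4$ repetitions is at most $N^{-t/4+o(1)}$. Otherwise at least $t/2$ bundles are \emph{isolated}, meaning that none of their draws equals any other draw. Fix labels for which this holds.

Consider a derivation of a sentence of a copy in an isolated bundle. Any subtree that uses only planted positions uses only positions of that copy. This follows by induction from the leaves. Another copy shares at most the root labels with it, and a production that is not a root contains at most one root symbol, because the graph of the wire is simple.

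An unclean copy in an isolated bundle therefore has a \emph{stray} derivation, that is, one using a free position. Moreover, a lowest free position in this derivation has labels of that copy on its right side.

Call a category \emph{fresh} if it is not a label of any of the $tu$ copies. When $\beta=7/3$, call a stray derivation \emph{critical} if its sentence has length four and the two branching nodes below $S$ carry distinct fresh categories. For other $\beta$, no derivation is critical. If all copies are unclean, then one of the following holds:
\begin{enumerate}
\item[(i)] every isolated bundle has a stray derivation that is not critical;
\item[(ii)] in some isolated bundle, all $u$ copies have critical derivations.
\end{enumerate}

\emph{Step 3: case (i).}
Choose an isolated bundle and one of its noncritical stray derivations. Discard that bundle and every bundle whose labels the derivation mentions, and repeat. Each round discards at most $3L$ isolated bundles, so we obtain a sequence of $s=\lceil t/(6L)\rceil$ derivations. By Step 2, each uses a free position that no earlier one uses.

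We bound the expected number of such sequences. Suppose the next derivation uses $i\ge1$ new free positions and $j$ new fresh categories. Each new category labels a branching node, so it is the left side of a new position. A topmost new position has a left side that is not new. Thus $i\ge j+1$. Also $j\le L-2$, and $j\le1$ when $\beta=7/3$, since the derivation is not critical.

There are $N^{o(1)}$ ways to choose the sentence, the tree, the planted or previously used positions and symbols in it, and the coincidences among the new ones. There are at most $(2n)^iN^j$ ways to choose the new positions and categories. The new positions hold the required productions with probability at most $M^{-i}$. So each derivation contributes a factor $N^{j-\sigma i+o(1)}$, where
\[ j-\sigma i\le(j+1)(\beta-2)-1\le-\gamma. \]
Case (i) therefore has probability at most $N^{-\gamma s+o(1)}$.

\emph{Step 4: case (ii).}
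Here $\beta=7/3$ and $L=4$. Fix an isolated bundle. Reveal which free positions hold productions with at most one occurrence of a fresh category, and reveal those productions. The other free positions are independent and uniform over the remaining $(1-o(1))M$ productions. Binomial tail bounds give the following, except with negligible probability.
\begin{itemize}
\item Fixing two of the three symbols of a production to be labels or $S$ leaves $O(N^{1/3})$ revealed positions.
\item Each fresh category occurs in at most $\log N$ revealed positions. (The mean is $N^{-2/3+o(1)}$.)
\end{itemize}

A critical derivation consists of two revealed productions and one production containing both fresh categories. Let $U_j$ be the set of productions that would complete a critical derivation for the $j$th copy in the bundle. By the first property, $|U_j|\le w$ for some integer $w=\Theta(N^{2/3})$.

By the second property, a production belongs to at most $2\log N$ of the sets $U_j$. Indeed, one of its two fresh categories must derive two adjacent letters of the sentence by a revealed production. Each sentence contains at most one root label, so these two letters determine $j$.

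Enlarge $\bigcup_jU_j$ to a set $U$ of exactly $uw$ of the remaining productions. The number of unrevealed positions with productions in $U$ has mean $O(u)$. So it is at most $cu$, for a constant $c$, except with negligible probability. Given these positions, their productions are independent and uniform in $U$.

The expected number of sets $U_j$ that they all miss is at least $u(1-1/u)^{cu}=\Omega(u)$. Changing one production changes this number by at most $2\log N$. By McDiarmid's bounded differences inequality, every $U_j$ is hit with probability $\exp(-\Omega(u/\log^2N))$. Thus case (ii) has negligible probability.

Adding the bounds from Steps 2, 3 and 4 gives the required bound on $\theta$.
\end{proof}

\begin{prop}\label{embed}
For small enough $\varepsilon>0$, except with negligible probability, some trial has a clean copy in every bundle. The trial and the copies can be found from $\Gamma$ in deterministic polynomial time.
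\end{prop}

\begin{proof}
Take $\varepsilon<\min\{h_0/(4g+4),\ \gamma/(24L)\}$. A trial has $N^{3\varepsilon+o(1)}$ bundles. By Proposition~\ref{thin}, it has a thin one with probability $O(N^{-\varepsilon})$. These events are independent across trials, since they depend on disjoint sets of groups.

Fix $t$. If the first $2t$ trials all fail, then $t$ of them have a thin bundle or $t$ of them have a barren one. By Proposition~\ref{barren}, this has probability at most
\[ O(N^{-\varepsilon t})+N^{3\varepsilon t-\gamma t/(6L)+o(1)}=O(N^{-\varepsilon t}). \]
Since $t$ was arbitrary, the failure probability is negligible.

The gadget and its sentences have bounded size. So all copies, and all derivations of their sentences, can be listed in polynomial time.
\end{proof}

\section{Complexity-theoretic hardness results for random PPCFGs}

Propositions~\ref{logic} and \ref{embed} already encode 3SAT in almost every $\Gamma$. However, the sentences presented must also belong to the language of the random target $p$, which is unrelated to the formula. This is why each clause has $u$ copies.

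\begin{defn}
A {\bf teacher} is a randomized map taking $(\Gamma,p)$ to a set of at most $N$ sentences of $L(\Gamma_p)$, each of length at most $L$. A learner {\bf succeeds} if, given $\Gamma$ and this set, it outputs a setting that fits the set. Probabilities are over $\Gamma$, $p$ and the coins of both parties.
\end{defn}

Our 3CNF formulas have distinct clauses, each on three distinct variables.

\begin{prop}\label{simulate}
Let $\varphi$ be a 3CNF formula on $m$ variables with a satisfying assignment $z$. There is a teacher, running in polynomial time given $\varphi$ and $z$, with the following property. If a learner succeeds against it with probability $\alpha$, then a polynomial-time algorithm given only $\varphi$, $1^N$ and one call to the learner finds a satisfying assignment with probability at least $\alpha-\nu(N)$. Here $\nu$ is negligible and depends only on $\beta$.
\end{prop}

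\begin{proof}
The teacher applies Proposition~\ref{embed} to obtain a set $H$ of $m$ variable groups and $u$ clean copies for each clause. It sets $y=z\oplus p|_H$, and reads any setting $q$ as the assignment $q|_H\oplus y$. Each literal of $\varphi$ thereby corresponds to a position, and each clause of $\varphi$ to a clause of the trial. The setting $p$ is read as $z$.

For each clause of $\varphi$, the teacher takes its first literal that is true under $z$. Proposition~\ref{logic} prescribes a setting of the slots for the corresponding root. The teacher chooses uniformly among those of the $u$ copies on which $p$ has this setting, and presents that copy's sentences. These lie in $L(\Gamma_p)$, and there are $O(m^3)\le N$ in total. If any step is impossible, the teacher presents the empty set.

Fix $\Gamma$ for which Proposition~\ref{embed} succeeds. The vector $y$ is uniform. The slot groups of all the copies are disjoint from one another and from $H$. So, given $y$, each copy has the prescribed setting independently with probability $2^{-g}$. Some clause has no such copy with probability at most $N(1-2^{-g})^u$, which is negligible. Otherwise, by symmetry, the chosen copies are uniform, and are independent of each other and of $y$.

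The learner's input can thus be sampled without $z$ or $p$, up to negligible statistical distance. Draw $\Gamma$, draw $y$ uniformly, and choose one of the $u$ copies uniformly for each clause of $\varphi$. If the learner returns a fitting setting $q$, then $q|_H\oplus y$ satisfies $\varphi$ by Proposition~\ref{logic}.
\end{proof}

\begin{thm}\label{np}
Let $3/2<\beta<5/2$. Suppose there are a constant $c$ and a randomized polynomial-time learner that, for all large $N$, succeeds against every teacher with probability at least $N^{-c}$ on the random PPCFG with exponent $\beta$. Then $\mathsf{NP}=\mathsf{RP}$.
\end{thm}

\begin{proof}
Given $\varphi$, choose $N$ polynomial in its size so that $\varphi$ has at most $m$ variables, and pad it with unused variables. Run the algorithm of Proposition~\ref{simulate} $O(N^c)$ times, checking each output. If $\varphi$ is satisfiable, this finds a satisfying assignment with probability at least $1/2$.
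\end{proof}

\section{Cryptographic hardness results for random PPCFGs}

We say that \emph{factoring is hard} if every randomized polynomial-time algorithm factors the product of two random $\lambda$-bit primes with probability negligible in $\lambda$. Under this assumption, a single efficient teacher defeats all efficient learners.

\begin{thm}\label{crypto}
Let $3/2<\beta<5/2$, and suppose factoring is hard. There is a polynomial-time teacher against which every randomized polynomial-time learner has negligible success probability on the random PPCFG with exponent $\beta$.
\end{thm}

\begin{proof}
Put $\lambda=\lfloor N^{\varepsilon/3}\rfloor$. The teacher draws two $\lambda$-bit primes and computes their product. From a multiplication circuit it forms a 3CNF formula $\varphi$, depending only on the product, whose satisfying assignments encode its factorizations into two $\lambda$-bit integers. This needs $O(\lambda^2)\le m$ variables. The teacher knows a satisfying assignment, and proceeds as in Proposition~\ref{simulate}.

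Suppose a learner succeeds with probability at least $N^{-c}$ for infinitely many $N$. Given a product of two $\lambda$-bit primes, form $\varphi$. Run the algorithm of Proposition~\ref{simulate} for each of the polynomially many $N$ with $\lfloor N^{\varepsilon/3}\rfloor=\lambda$. This factors the product with inverse-polynomial probability for infinitely many $\lambda$, a contradiction.
\end{proof}

Our model gives each category its own word. With a smaller vocabulary the words themselves become ambiguous, and the proof of Proposition~\ref{unique} no longer applies.

\begin{op}
Suppose each category receives a random word from a vocabulary of size $N^\eta$, where $0<\eta<1$. For which pairs $(\beta,\eta)$ is the random PPCFG efficiently learnable?
\end{op}

\section{Conclusion}

Andreas's hardness results for positive presentations need neither context-sensitive rules nor a specially designed grammar. In the uniform model with $3/2<\beta<5/2$, they hold for a random grammar and a random target, using sentences of bounded length. Within $1<\beta<3$, this range cannot be extended past either endpoint. Below $3/2$, every sentence determines the parameters it uses. Above $5/2$, only the two-word sentences distinguish typical languages. The lower bounds concern learners that output parameter settings, on sentences chosen by a teacher. They leave open the difficulty of learning from sentences that the grammar generates at random.

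\begin{thebibliography}{99}

\bibitem{andreas} J.~Andreas. The complexity of learning principles and parameters grammars. arXiv:1207.0052, 2012.

\bibitem{aekr} D.~Angluin, D.~Eisenstat, L.~Kontorovich and L.~Reyzin. Lower bounds on learning random structures with statistical queries. In \emph{Algorithmic Learning Theory}, 2010.

\bibitem{als} S.~Antoniuk, T.~{\L}uczak and J.~\'Swi\c{a}tkowski. Random triangular groups at density $1/3$. \emph{Compositio Mathematica} 151, 2015. Numbering as in arXiv:1308.5867.

\bibitem{degiuli} E.~DeGiuli. Random language model. \emph{Physical Review Letters} 122, 2019.

\bibitem{fodor} J.~D.~Fodor. Unambiguous triggers. \emph{Linguistic Inquiry} 29, 1998.

\bibitem{gold} E.~M.~Gold. Language identification in the limit. \emph{Information and Control} 10, 1967.

\bibitem{kv} M.~Kearns and L.~Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. \emph{Journal of the ACM} 41, 1994.

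\bibitem{ollivier} Y.~Ollivier. Sharp phase transition theorems for hyperbolicity of random groups. \emph{Geometric and Functional Analysis} 14, 2004.

\bibitem{pcw} J.~T.~Parley, F.~Cagnetta and M.~Wyart. Deep networks learn to parse uniform-depth context-free languages from local statistics. arXiv:2602.06065, 2026.

\bibitem{pitt} L.~Pitt. Inductive inference, DFAs, and computational complexity. In \emph{Analogical and Inductive Inference}, 1989.

\bibitem{spencer} J.~Spencer. Counting extensions. \emph{Journal of Combinatorial Theory, Series A} 55, 1990.

\end{thebibliography}

\end{document}
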